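\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\om}{\prec_{\mathrm m}}
\newcommand{\os}{\prec_{\mathrm s}}
\newcommand{\low}{\underline{\Gamma}^+}

\begin{document}

\title{Exact Conditions for Ordering Guesswork Exponents under a Total Entropy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user draws a secret string from one of two i.i.d.\ sources on finite alphabets, with the lengths chosen so that both strings have the same Shannon entropy. We ask when the source with less entropy per character has larger exponents for all positive moments of guesswork, and when it gives a better chance of success, on the exponential scale, to every adversary whose guesswork budget is below the entropy. Rezaee, Beirami, Makhdoumi, M\'edard, and Duffy stated that, within a tilted family, both orderings are equivalent to their skewentropy condition. We show that this condition is not sufficient on any alphabet of three or more letters, and we give a necessary and sufficient replacement for the moments. We then drop the restriction to a tilted family. For each ordering, we determine exactly the pairs of entropies at which it holds for all pairs of sources. In particular, if the first source has $K$ letters, both orderings hold whenever the second has smaller entropy by a factor of at least $K-1$. This factor is optimal for every $K\ge3$. As $K\to\infty$, it is asymptotically optimal even within a tilted family and under the skewentropy condition.
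\end{abstract}

\section{Introduction}

Let a string $X^n$ have i.i.d.\ characters with distribution $\theta$ on a finite alphabet. An attacker who knows $\theta$ tests candidate strings from the most likely to the least likely, and the guesswork $G_\theta(X^n)$ is the number of tests made up to and including the correct one. Its study began with Massey~\cite{massey}. Ar{\i}kan~\cite{arikan} found the growth rate of its moments:\footnote{All logarithms are natural.}
\begin{equation}
\lim_{n\to\infty}\frac1n\log\mathbb E\left[G_\theta(X^n)^\rho\right]=\rho H_{1/(1+\rho)}(\theta),\qquad \rho>0.
\label{eq:arikan}
\end{equation}
Here $H_\beta(\theta)=\frac1{1-\beta}\log\sum_i\theta_i^\beta$ is the R\'enyi entropy. Its limits at $\beta=1$ and $\beta=\infty$ are the Shannon entropy $H(\theta)$ and the min-entropy $H_\infty(\theta)=-\log\max_i\theta_i$. Christiansen and Duffy~\cite{cd} proved a large deviation principle for $n^{-1}\log G_\theta(X^n)$, and Beirami \textit{et al.}~\cite{tilt} described its rate function through tilted distributions.

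The comparison of sources with \emph{equal} entropy per character is well understood. Guesswork under this constraint was studied in~\cite{inscrutability}, and the sources with extreme R\'enyi entropy were identified by Harremo\"es and Tops{\o}e~\cite{ht}, Harremo\"es~\cite{harremoes}, and Sakai and Iwata~\cite{si}.

Rezaee \textit{et al.}~\cite{rezaee} proposed comparing sources with \emph{different} entropies per character by fixing the entropy of the whole string. Their main results, \cite[Theorems 1 and 3]{rezaee}, concern a source and its lower-entropy tilts. They assert that the tilts have larger guesswork moments, yet are more exposed to an attacker with a guesswork budget, exactly when the source satisfies a skewentropy condition (SEC). The proofs replace an inequality in two parameters by the sign of a derivative at one point. As we shall see, the sufficiency assertions are false on every alphabet with at least three letters.

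In this paper, we first find the exact condition for the moment ordering of~\cite{rezaee} (Theorem~\ref{thm:tilt}). Next, we pass from tilts to arbitrary pairs of i.i.d.\ sources. Given the two entropies and the size $K$ of the first alphabet, one scalar inequality decides whether all pairs are ordered in their moments (Theorem~\ref{thm:moment}), and another does so for the probability of success (Theorem~\ref{thm:success}). It follows that both conclusions of~\cite{rezaee} hold, with no tilt relation and no SEC, once the entropy drops by a factor of $K-1$, and that no smaller factor suffices (Theorem~\ref{thm:universal}). Finally, we show what the SEC does characterize, and how far it is from being sufficient (Section~\ref{sec:sec}).

\section{Problem Setup}

A \emph{source} is a probability vector $\theta$ on a finite alphabet with $H(\theta)>0$. Zero entries are allowed and are omitted from all sums. For $K\ge2$, let $\Theta_K$ be the set of nonuniform sources on $K$ letters with no zero entry.

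\begin{definition}[tilted family~\cite{tilt,rezaee}]
For $\alpha>0$, the tilt $\tau(\theta,\alpha)$ has entries $\tau_i(\theta,\alpha)=\theta_i^\alpha/\sum_j\theta_j^\alpha$. The tilted family of $\theta$ and its low-entropy part are
\[
\Gamma_\theta^+=\{\tau(\theta,\alpha):\alpha>0\},\qquad \low_\theta=\{\tau(\theta,\alpha):\alpha>1\}.
\]
\end{definition}

When two sources $\theta_1$ and $\theta_2$ are compared, we always assume $H(\theta_2)<H(\theta_1)$ and write
\[
\eta=H(\theta_2)/H(\theta_1)\in(0,1).
\]
Thus $n$ characters of $\theta_1$ use the same total entropy budget as $n/\eta$ characters of $\theta_2$.

The varentropy $V(\theta)$ and the skewentropy $S(\theta)$ are the second and third central moments of $\log(1/\theta_X)$, where $X\sim\theta$.

\begin{definition}[normalized varentropy and min-entropy]
For a source $\theta$, let
\[
\kappa(\theta)=\frac{V(\theta)}{H(\theta)},\qquad \mu(\theta)=\frac{H_\infty(\theta)}{H(\theta)}.
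\]
\end{definition}

Such ratios also occur in the conversion of one i.i.d.\ source into another. There, ratios of R\'enyi entropies give the exact rate under majorization~\cite{jensen}, and $\kappa$ enters the second-order approximate rate~\cite{kh}.

\begin{definition}[skewentropy condition~\cite{rezaee}]
A source $\theta\in\Theta_K$ satisfies the SEC if
\[
\Delta(\theta):=V(\theta)^2+2H(\theta)V(\theta)-H(\theta)S(\theta)>0.
\]
We say that it satisfies the \emph{weak SEC} if $\Delta(\theta)\ge0$.
\end{definition}

\begin{definition}[extremal sources]
For $0<h<\log K$, let $v_K(h)$ be the source of entropy $h$ of the form
\[
\Big(a,\tfrac{1-a}{K-1},\dots,\tfrac{1-a}{K-1}\Big),\qquad a>1/K.
\]
For $h>0$, let $w(h)$ be the source of entropy $h$ of the form $(a,\dots,a,1-ja)$, with $j=\lfloor1/a\rfloor$ entries equal to $a$.
\end{definition}

In both families the entropy is continuous and strictly decreasing in $a$, so these sources are well defined. We use the following known result.

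\begin{lemma}[{\cite[Theorem 1]{si}; see also~\cite{harremoes}}]
If $\theta$ is a source on $K$ letters with $H(\theta)=h<\log K$, then
\[
\sum_i w_i(h)^\beta\le\sum_i\theta_i^\beta\le\sum_i v_{K,i}(h)^\beta\qquad\forall\beta>0.
\]
\label{lem:extremal}
\end{lemma}
The lower bound does not involve $K$, so it applies to every source after padding with zeros.

\section{Positive Moments of Guesswork}

By~\eqref{eq:arikan}, the following relation says that, at equal total entropy, every positive moment of guesswork has a larger exponent under $\theta_2$ than under $\theta_1$.

\begin{definition}[moment ordering]
We write $\theta_1\om\theta_2$ if
\begin{equation}
H_{1/(1+\rho)}(\theta_1)<\frac1\eta H_{1/(1+\rho)}(\theta_2)\qquad\forall\rho>0.
\label{eq:om}
\end{equation}
\end{definition}

We begin with the setting of \cite[Theorem 1]{rezaee}. All proofs are in the appendix.

\begin{theorem}
Let $\theta\in\Theta_K$. Then $\theta\om\theta'$ for every $\theta'\in\low_\theta$ if and only if both of the following hold:
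\begin{align}
\kappa(\tau(\theta,\alpha))&\ge\kappa(\theta)&&\forall\alpha>1,\label{eq:A}\\
\sum_i\tau_i(\theta,\beta)\log\frac1{\theta_i}-H(\theta)&\le\kappa(\theta)\,\frac{1-\beta}{\beta}\,H_\beta(\theta)&&\forall\beta\in(0,1).\label{eq:B}
\end{align}
\label{thm:tilt}
\end{theorem}

The ordering is an inequality on the quadrant $\alpha>1$, $\rho>0$, and the theorem says that it is decided on the two edges. Condition~\eqref{eq:A} arises as $\rho\to0$. Condition~\eqref{eq:B} arises as $\alpha\to1$, and its strict form appears as an intermediate step in~\cite{rezaee}. The SEC describes only the corner where the edges meet. Theorem~\ref{thm:counter} below shows that neither condition can be omitted when $K\ge3$.

We now let the two sources be unrelated, and prescribe only their entropies.

\begin{theorem}
Let $0<h_2<h_1<\log K$. Then $\theta_1\om\theta_2$ for every source $\theta_1$ on $K$ letters with entropy $h_1$ and every source $\theta_2$ with entropy $h_2$ if and only if
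\begin{equation}
\kappa(v_K(h_1))\le\kappa(w(h_2)).
\label{eq:kappa}
\end{equation}
\label{thm:moment}
\end{theorem}

Lemma~\ref{lem:extremal} reduces this question to one pair of sources, but leaves a separate inequality for each $\rho$. The content of Theorem~\ref{thm:moment} is that the limit $\rho\to0$ implies all of them. The alphabet of $\theta_2$ is arbitrary. Since $w(h_2)$ uses at most $K$ letters, the criterion is the same if both sources must use one alphabet.

\section{Probability of Success under a Guesswork Budget}

Suppose that the attacker stops after $e^{ng}$ queries, where $0<g<H(\theta)$. By \cite[Lemma 1 and Theorem 3]{cd}, the probability of success decays with exponent
\begin{equation}
\lim_{n\to\infty}\frac1n\log\frac1{\mathbb P[G_\theta(X^n)\le e^{ng}]}=\Lambda_\theta^*(g)=\max_{0\le s\le1}s\left(H_{1/(1-s)}(\theta)-g\right).
\label{eq:rate}
\end{equation}
As in~\cite{rezaee}, we hold both the total entropy and the total number of queries fixed.

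\begin{definition}[success ordering]
We write $\theta_1\os\theta_2$ if
\[
\Lambda^*_{\theta_1}(g)>\frac1\eta\Lambda^*_{\theta_2}(\eta g)\qquad\forall g\in(0,H(\theta_1)).
\]
\end{definition}

In words, the attacker is exponentially more likely to succeed against $\theta_2$. For this ordering, the decisive quantity is the probability that the first guess is correct.

\begin{theorem}
Let $0<h_2<h_1<\log K$. Then $\theta_1\os\theta_2$ for every source $\theta_1$ on $K$ letters with entropy $h_1$ and every source $\theta_2$ with entropy $h_2$ if and only if
\begin{equation}
\mu(v_K(h_1))\ge\mu(w(h_2)).
\label{eq:mu}
\end{equation}
Moreover, \eqref{eq:mu} implies~\eqref{eq:kappa}.
\label{thm:success}
\end{theorem}

Theorems~\ref{thm:moment} and~\ref{thm:success} lead to a sharp condition on the entropy ratio alone.

\begin{theorem}
Let $\theta_1$ be a source on $K$ letters, and let $\theta_2$ be a source of smaller entropy on any finite alphabet. If
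\[
\eta\le\frac1{K-1},
\]
then $\theta_1\om\theta_2$ and $\theta_1\os\theta_2$. Conversely, for every $K\ge3$ and every $\eta\in(\frac1{K-1},1)$, there are $\theta_1,\theta_2\in\Theta_K$ with entropy ratio $\eta$ for which neither ordering holds.
\label{thm:universal}
\end{theorem}

Thus a user who spreads the same entropy over a longer string, at least $K-1$ times as long, always raises the moment exponents and always helps a budgeted attacker. It does not matter how the new i.i.d.\ source is chosen.

\section{Scope of the SEC}
\label{sec:sec}

The SEC is a statement about the slope of $\kappa$ along the tilted family. Indeed, as shown in the appendix,
\begin{equation}
\alpha\frac{d}{d\alpha}\kappa(\tau(\theta,\alpha))=\frac{\Delta(\tau(\theta,\alpha))}{H(\tau(\theta,\alpha))^2}.
\label{eq:slope}
\end{equation}
Hence~\eqref{eq:A} implies the weak SEC at $\theta$, and the necessity assertion of \cite[Theorem 1]{rezaee} holds in this non-strict form. Imposed on an entire family, the weak SEC is also sufficient.

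\begin{theorem}
For $\theta\in\Theta_K$, the following are equivalent:
\begin{enumerate}
\item[(i)] every member of $\Gamma_\theta^+$ satisfies the weak SEC;
\item[(ii)] $\tau(\theta,\alpha)\om\tau(\theta,\alpha')$ whenever $0<\alpha<\alpha'$;
\item[(iii)] $\tau(\theta,\alpha)\os\tau(\theta,\alpha')$ whenever $0<\alpha<\alpha'$.
\end{enumerate}
\label{thm:family}
\end{theorem}

Nonuniform binary sources satisfy the SEC \cite[Theorem 5]{rezaee}. The next result extends this fact, and confirms the conclusions of \cite[Theorems 1 and 3]{rezaee} for $K=2$.

\begin{corollary}
For every $K\ge2$ and $0<h<\log K$, the source $v_K(h)$ satisfies the SEC. If $0<h_2<h_1<\log K$, then $v_K(h_1)\om v_K(h_2)$ and $v_K(h_1)\os v_K(h_2)$.
\label{cor:v}
\end{corollary}

On larger alphabets, the SEC at one source implies neither ordering.

\begin{theorem}
Let $K\ge3$.
\begin{enumerate}
\item[(i)] The source $(2,2,1,\dots,1)/(K+2)$ satisfies~\eqref{eq:B} but not~\eqref{eq:A}. Every $\theta$ in some neighborhood of it satisfies the SEC and has a tilt $\theta'\in\low_\theta$ for which neither $\theta\om\theta'$ nor $\theta\os\theta'$ holds.
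\item[(ii)] Some $\theta\in\Theta_K$ satisfies the SEC and~\eqref{eq:A} but not~\eqref{eq:B}. For this source, $\theta\om\tau(\theta,\alpha)$ fails for all $\alpha>1$ sufficiently close to $1$.
\end{enumerate}
\label{thm:counter}
\end{theorem}

One might hope that the hypotheses of~\cite{rezaee} at least allow a better constant in Theorem~\ref{thm:universal}. Asymptotically they do not.

\begin{theorem}
Fix $c>1$. For all sufficiently large $K$, there are $\theta_1\in\Theta_K$ and $\theta_2\in\low_{\theta_1}$, both satisfying the SEC, such that $\eta<c/(K-1)$ and neither ordering holds.
\label{thm:sharp}
\end{theorem}

\section{Numerical Examples}

The source $\theta_1=(0.4,0.4,0.2)$ satisfies the SEC and has $H_{1/2}/H\approx1.019$. Its tilt $\tau(\theta_1,14)$ has $H_{1/2}/H\approx1.011$. So~\eqref{eq:om} is reversed for the average guesswork, $\rho=1$.

To illustrate Theorems~\ref{thm:moment} and~\ref{thm:success}, take $K=3$ and $h_1=\frac32\log2$. Then $v_3(h_1)=(\frac12,\frac14,\frac14)$, which has $\kappa=\frac16\log2\approx0.1155$ and $\mu=\frac23$. Table~\ref{tab:ex} lists five values of $h_2$, all outside the range $\eta\le\frac12$ of Theorem~\ref{thm:universal}. It shows that the two criteria differ, and that the values of $h_2$ satisfying~\eqref{eq:kappa} need not form an interval.

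\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$w(h_2)$&$\eta$&$\kappa(w(h_2))$&$\mu(w(h_2))$&$\om$ for all pairs&$\os$ for all pairs\\
\hline
$(0.70,0.30)$&0.588&0.247&0.584&yes&yes\\
$(0.64,0.36)$&0.628&0.117&0.683&yes&no\\
$(0.60,0.40)$&0.647&0.059&0.759&no&no\\
$(0.475,0.475,0.05)$&0.824&0.281&0.869&yes&no\\
$(0.42,0.42,0.16)$&0.983&0.122&0.849&yes&no\\
\hline
\end{tabular}
\caption{Ternary sources of entropy $\frac32\log2$ compared with sources of entropy $h_2$.}
\label{tab:ex}
\end{table}

\section{Conclusion}

We gave an exact condition for a source to be dominated, in all positive guesswork moments, by its low-entropy tilts under a total entropy budget. For arbitrary i.i.d.\ sources of prescribed entropies, we gave exact conditions for both the moment ordering and the success ordering. The conflict between these two measures of security, pointed out in~\cite{rezaee}, is unavoidable once the entropy per character drops by a factor of $K-1$. For the success ordering of tilts, Theorem~\ref{thm:family} treats a whole family at once. We have not obtained an analogue of Theorem~\ref{thm:tilt} for one fixed source.

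\appendix[Proofs]

We first fix notation. For $\beta>0$, let
\[
\psi_\theta(\beta)=\log\sum_i\theta_i^\beta,\qquad \Psi_\theta(\beta)=\frac{\psi_\theta(\beta)}{H(\theta)}.
\]
The derivatives of $\psi_\theta$ at $\alpha$ are the cumulants of $\log\theta_X$ under $X\sim\tau(\theta,\alpha)$. Hence the source $\tau(\theta,\alpha)$ has
\begin{equation}
H=\psi_\theta(\alpha)-\alpha\psi_\theta'(\alpha),\qquad V=\alpha^2\psi_\theta''(\alpha),\qquad S=-\alpha^3\psi_\theta'''(\alpha).
\label{eq:HVS}
\end{equation}
These give $\alpha\,dH/d\alpha=-V$ and $\alpha\,dV/d\alpha=2V-S$, which prove~\eqref{eq:slope}. Writing values at $\infty$ for limits, we also have
\begin{equation}
\Psi_\theta(1)=0,\qquad\Psi_\theta'(1)=-1,\qquad\Psi_\theta''(1)=\kappa(\theta),\qquad\Psi_\theta'(\infty)=-\mu(\theta).
\label{eq:Psi}
\end{equation}
By the definition of $\om$ and a Taylor expansion at $\beta=1$,
\begin{equation}
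\theta_1\om\theta_2\iff\Psi_{\theta_1}<\Psi_{\theta_2}\text{ on }(0,1)\quad\Longrightarrow\quad\kappa(\theta_1)\le\kappa(\theta_2).
\label{eq:omPsi}
\end{equation}
For $0<t<1$, let $I_\theta(t)=\Lambda_\theta^*(tH(\theta))/H(\theta)$. Then $\theta_1\os\theta_2$ means $I_{\theta_1}>I_{\theta_2}$ on $(0,1)$. The counterpart of~\eqref{eq:omPsi} follows from Legendre duality.

\begin{lemma}
Let $\theta_1$ and $\theta_2$ be sources, not necessarily of different entropies.
\begin{enumerate}
\item[(i)] If $\Psi_{\theta_1}\le\Psi_{\theta_2}$ on $(1,\infty)$, then $I_{\theta_1}\ge I_{\theta_2}$ on $(0,1)$.
\item[(ii)] If $\Psi_{\theta_1}<\Psi_{\theta_2}$ on $(1,\infty)$ and $\theta_1$ has a unique most likely letter, then $I_{\theta_1}>I_{\theta_2}$ on $(0,1)$.
\item[(iii)] If $V(\theta_1)>0$ and $I_{\theta_1}>I_{\theta_2}$ on $(0,1)$, then $\Psi_{\theta_1}<\Psi_{\theta_2}$ on $(1,\infty)$.
\item[(iv)] If $\kappa(\theta_1)>\kappa(\theta_2)$, then neither $\theta_1\om\theta_2$ nor $\theta_1\os\theta_2$ holds.
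\end{enumerate}
\label{lem:dual}
\end{lemma}

\begin{IEEEproof}
Let $F_i(s)=-(1-s)\Psi_{\theta_i}(1/(1-s))$, extended continuously to $s=1$. By~\eqref{eq:rate} and~\eqref{eq:HVS},
\[
I_{\theta_i}(t)=\max_{0\le s\le1}\{F_i(s)-st\},\qquad F_i'(s)=\frac{H(\tau(\theta_i,1/(1-s)))}{H(\theta_i)}.
\]
The first formula proves (i). The second shows that $F_i$ is concave with $F_i'(0)=1$.

For (ii), let $s$ maximize $F_2(s)-st$. Then $s>0$, because $t<1$. If $s<1$, the claim follows from $F_1(s)>F_2(s)$. If $s=1$, then $I_{\theta_2}(t)\le F_1(1)-t<I_{\theta_1}(t)$. The last inequality holds because a unique most likely letter gives $F_1'(1^-)=0<t$.

For (iii), fix $s\in(0,1)$ and put $t=F_1'(s)\in(0,1)$. By concavity,
\[
F_1(s)-st=I_{\theta_1}(t)>I_{\theta_2}(t)\ge F_2(s)-st.
\]
Part (iv) follows from~\eqref{eq:omPsi}, and from (iii) with a Taylor expansion at $\beta=1$.
\end{IEEEproof}

We also need formulas for sources with two probability levels. For integers $j,m\ge1$ and $x>0$, let $\pi_{j,m}(x)$ be proportional to the vector with $j$ entries $1$ and $m$ entries $e^{-x}$. Write $b_x=\pi_{1,1}(x)$ for the binary case. Each $v_K(h)$ has the form $\pi_{1,K-1}(x)$. Each $w(h)$ is either uniform on its support or has the form $\pi_{j,1}(x)$. With $p=m/(m+je^x)$, the source $\pi_{j,m}(x)$ has
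\begin{gather}
H_\infty=\log(j+me^{-x}),\quad H=H_\infty+px,\quad V=p(1-p)x^2,\quad S=(1-2p)xV,\label{eq:two}\\
\psi(\beta)=\log(j+me^{-\beta x})-\beta H_\infty,\qquad
\psi''(\beta)=\frac{x^2}{4\cosh^2\big(\frac12(\beta x+\log\frac jm)\big)}.\label{eq:twopsi}
\end{gather}
Let $\ell(p)=-p^{-1}\log(1-p)=\sum_{i\ge0}p^i/(i+1)$. This function is increasing, and $1<\ell(p)<1/(1-p)$. For $j=1$, \eqref{eq:two} becomes
\begin{equation}
H=p\,(x+\ell(p)),\qquad\kappa=\frac{(1-p)x^2}{x+\ell(p)},\qquad\frac1\mu=1+\frac x{\ell(p)}.
\label{eq:one}
\end{equation}
In particular $\kappa>(1-p)(x-\ell(p))>(1-p)x-1$, so that for $j=1$,
\begin{equation}
\frac{\Delta}{HV}=\kappa+2-\frac SV>1+px>1.
\label{eq:margin}
\end{equation}
By~\eqref{eq:slope}, \eqref{eq:one} and~\eqref{eq:margin}, the map $y\mapsto\kappa(b_y)$ is an increasing bijection of $(0,\infty)$. By~\eqref{eq:one}, the map $y\mapsto\mu(b_y)$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

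The proofs below follow the order of the statements. Theorems~\ref{thm:moment} and~\ref{thm:success} use Corollary~\ref{cor:v}, whose proof does not depend on them.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tilt}]
We parametrize the family by the temperature $T=1/\alpha$. Let
\[
\sigma(T)=H(\tau(\theta,1/T)),\qquad k(T)=\kappa(\tau(\theta,1/T))=\frac{T\sigma'(T)}{\sigma(T)},\qquad\kappa=k(1).
\]
The function $k$ is positive and real analytic. It is not constant, since $k(\infty)=0$. By~\eqref{eq:HVS}, $\sigma$ is the derivative of $T\psi_\theta(1/T)$. This is the familiar relation between R\'enyi entropy and free energy~\cite{baez}. Applying it to $\tau(\theta,1/T)$ gives, for $T,R>0$,
\begin{equation}
J(T,R):=\int_1^R\frac{\sigma(Tu)}{\sigma(T)}\,du=R\,\Psi_{\tau(\theta,1/T)}(1/R).
\label{eq:J}
\end{equation}
The ordering in the theorem therefore states that
\begin{equation}
J(T,R)>J(1,R)\qquad\text{whenever }T<1<R.
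\label{eq:goal}
\end{equation}
With $\beta=1/R$, \eqref{eq:HVS} also gives
\begin{align*}
\int_1^Ru\sigma'(u)\,du&=\psi_\theta'(1)-\psi_\theta'(\beta)=\sum_i\tau_i(\theta,\beta)\log\frac1{\theta_i}-H(\theta),\\
\int_1^R\sigma(u)\,du&=\frac{1-\beta}\beta H_\beta(\theta).
\end{align*}
Hence~\eqref{eq:B} is equivalent to
\begin{equation}
\frac{\partial J}{\partial T}(1,R)=\frac1{\sigma(1)}\int_1^R\big(u\sigma'(u)-\kappa\sigma(u)\big)\,du\le0\qquad\forall R>1.
\label{eq:Bint}
\end{equation}
If~\eqref{eq:goal} holds, then~\eqref{eq:A} follows from~\eqref{eq:omPsi}, and~\eqref{eq:Bint} follows on letting $T\uparrow1$.

Conversely, assume~\eqref{eq:A} and~\eqref{eq:Bint}. By~\eqref{eq:A} and analyticity, $k(T)>\kappa$ on $(0,1]$ except at isolated points. Thus
\begin{equation}
T^{-\kappa}\sigma(T)\text{ is strictly increasing on }(0,1].
\label{eq:mono1}
\end{equation}
Put $B(R)=J(1,R)+\frac1{\kappa+1}$. Integration by parts turns~\eqref{eq:Bint} into $RB'(R)\le(\kappa+1)B(R)$. Thus
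\begin{equation}
R^{-\kappa-1}B(R)\text{ is nonincreasing on }[1,\infty).
\label{eq:mono2}
\end{equation}
Now fix $T<1<R$, and let $r=\min\{R,1/T\}>1$. By~\eqref{eq:mono1},
\[
\int_1^r\frac{\sigma(Tu)}{\sigma(T)}\,du>\int_1^ru^\kappa\,du=\frac{r^{\kappa+1}-1}{\kappa+1}.
\]
Moreover,
\[
\int_r^R\frac{\sigma(Tu)}{\sigma(T)}\,du\ge r^{\kappa+1}J(1,R/r).
\]
Indeed, both sides vanish if $r=R$. Otherwise $r=1/T$, the left side equals $r\frac{\sigma(1)}{\sigma(T)}J(1,R/r)$, and $\sigma(1)/\sigma(T)>r^\kappa$ by~\eqref{eq:mono1}. Adding the two bounds and using~\eqref{eq:mono2}, we obtain
\[
J(T,R)>r^{\kappa+1}B(R/r)-\frac1{\kappa+1}\ge B(R)-\frac1{\kappa+1}=J(1,R),
\]
which is~\eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:moment}]
Write $v=v_K(h_1)$ and $w=w(h_2)$. Necessity follows from~\eqref{eq:omPsi} applied to the pair $(v,w)$.

Assume~\eqref{eq:kappa}. For sources $\theta_1,\theta_2$ as in the statement, Lemma~\ref{lem:extremal} gives
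\begin{equation}
\Psi_{\theta_1}\le\Psi_v\quad\text{and}\quad\Psi_w\le\Psi_{\theta_2}\qquad\text{on }(0,\infty).
\label{eq:sandwich}
\end{equation}
So it suffices to prove $\Psi_v<\Psi_w$ on $(0,1)$. For $K=2$ we have $w=v_2(h_2)$, and Corollary~\ref{cor:v} applies.

For $K\ge3$, we place a binary source between $v$ and $w$. Choose $y_0$ with $\kappa(b_{y_0})=\kappa(v)$. Since $\kappa(w)>0$, we have $w=\pi_{j,1}(z)$ for some $j$ and $z$. The ratio $\Psi_w''/\Psi_{b_{y_0}}''$ is at least $1$ at $\beta=1$, and it is nonincreasing by Lemma~\ref{lem:w} below. Together with Lemma~\ref{lem:v}(ii), this gives
\[
\Psi_v''<\Psi_{b_{y_0}}''\le\Psi_w''\qquad\text{on }(0,1).
\]
The function $\Psi_w-\Psi_v$ and its derivative vanish at $1$, so it is positive on $(0,1)$.
\end{IEEEproof}

\begin{lemma}
Let $w=\pi_{j,1}(z)$ and $y>0$. If $\kappa(w)\ge\kappa(b_y)$ or $\mu(w)\le\mu(b_y)$, then $\Psi_w''/\Psi_{b_y}''$ is nonincreasing on $(0,\infty)$.
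\label{lem:w}
\end{lemma}

\begin{IEEEproof}
We claim that $\kappa(w)\le\kappa(b_z)$ and $\mu(w)\ge\mu(b_z)$. For $j=1$ there is nothing to prove. For $j\ge2$, passing from $b_z$ to $w$ in~\eqref{eq:two} decreases $p<\frac12$, and hence decreases $V$. It raises both $H$ and $H_\infty$ from below $\log2$ to above $\log2$. Thus both $\kappa=V/H$ and $1/\mu=1+pz/H_\infty$ decrease, as claimed.

By the monotonicity of $\kappa(b_y)$ and $\mu(b_y)$, either hypothesis now implies $z\ge y$. By~\eqref{eq:twopsi}, the logarithmic derivative of the ratio is
\[
y\tanh\frac{\beta y}2-z\tanh\frac{\beta z+\log j}2,
\]
which is nonpositive for $\beta>0$.
\end{IEEEproof}

\begin{lemma}
Let $v=\pi_{1,m}(x)$ with $m\ge2$. Define $y_0$ and $y_1$ by $\kappa(b_{y_0})=\kappa(v)$ and $\mu(b_{y_1})=\mu(v)$. Then
\begin{enumerate}
\item[(i)] $\Psi_v<\Psi_{b_{y_1}}$ on $(1,\infty)$;
\item[(ii)] $\Psi_v''<\Psi_{b_{y_0}}''$ on $(0,1)$.
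\end{enumerate}
\label{lem:v}
\end{lemma}

\begin{IEEEproof}
For $0<y<x$, let $D_y=\Psi_{b_y}-\Psi_v$, extended to all real $\beta$ by~\eqref{eq:twopsi}. For a suitable constant $c>0$, the function $D_y''$ has the sign of
\[
N(\beta)=c\cosh\frac{\beta x-\log m}2-\cosh\frac{\beta y}2.
\]
This is an exponential sum with exponents $-\frac x2<-\frac y2<\frac y2<\frac x2$ and coefficient signs $+,-,-,+$. By Descartes' rule for exponential sums \cite[Part V, Ch.~1]{ps}, the number of real zeros, counted with multiplicity, is at most the number of sign changes. So $N$ has at most two real zeros. It is also positive for large $|\beta|$.

(i) The value of $p$ is larger for $v$ than for $b_x$. By~\eqref{eq:one}, $\mu(v)>\mu(b_x)$, and hence $y_1<x$. Put $D=D_{y_1}$. Since $\mu(b_{y_1})=\mu(v)$, the linear terms from~\eqref{eq:twopsi} cancel in $D$. Together with~\eqref{eq:Psi}, this gives
\[
D(1)=D'(1)=D(\infty)=D'(\infty)=0.
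\]
By Rolle's theorem, $D'$ has a zero in $(1,\infty)$, and then $D''$ has two zeros $1<\beta_-<\beta_+$. These are all the zeros of $N$, and they are simple. So $D''$ is negative between them and positive outside $[\beta_-,\beta_+]$.

On $(1,\beta_-]$, the function $D$ is positive, because it is strictly convex and $D(1)=D'(1)=0$. On $[\beta_+,\infty)$ it is positive, because it is strictly convex and tends to $0$. On $[\beta_-,\beta_+]$ it is then positive by concavity.

(ii) The sign pattern just found gives $\kappa(b_{y_1})-\kappa(v)=D_{y_1}''(1)>0$. Hence $y_0<y_1<x$, and
\[
D_{y_0}'(\infty)=\mu(b_{y_1})-\mu(b_{y_0})<0=D_{y_0}'(1).
\]
So $D_{y_0}''$ is negative somewhere in $(1,\infty)$. Being eventually positive, it has a zero there. It also vanishes at $1$, by the choice of $y_0$. It therefore has no zero in $(-\infty,1)$, and is positive on that interval.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:success}]
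Again write $v=v_K(h_1)$ and $w=w(h_2)$. If $v\os w$, then $\Psi_v<\Psi_w$ on $(1,\infty)$ by Lemma~\ref{lem:dual}(iii). Dividing by $\beta$ and letting $\beta\to\infty$ gives~\eqref{eq:mu}.

Conversely, assume~\eqref{eq:mu}. We first show that $\Psi_v<\Psi_w$ on $(1,\infty)$. For $K=2$, this follows from Corollary~\ref{cor:v} and Lemma~\ref{lem:dual}(iii). Let $K\ge3$. Since $\mu(w)\le\mu(v)<1$, we have $w=\pi_{j,1}(z)$ for some $j$ and $z$. Take $y_1$ as in Lemma~\ref{lem:v}, and put $Q=\Psi_w-\Psi_{b_{y_1}}$. Then
\[
Q(1)=Q'(1)=0,\qquad Q'(\infty)=\mu(v)-\mu(w)\ge0.
\]
Suppose that $Q'(\beta)<0$ for some $\beta>1$. Then $Q''$ is negative at some point of $(1,\beta)$, and by Lemma~\ref{lem:w} it stays negative from that point on. This gives $Q'(\infty)<0$, a contradiction. Hence $Q\ge0$ on $[1,\infty)$, and Lemma~\ref{lem:v}(i) yields $\Psi_v<\Psi_{b_{y_1}}\le\Psi_w$ on $(1,\infty)$.

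The source $v$ has a unique most likely letter. By~\eqref{eq:sandwich} and Lemma~\ref{lem:dual}(i)--(ii),
\[
I_{\theta_1}\ge I_v>I_w\ge I_{\theta_2}\qquad\text{on }(0,1).
\]
Thus $\theta_1\os\theta_2$. Finally, $v\os w$ implies~\eqref{eq:kappa} by Lemma~\ref{lem:dual}(iv).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}]
Let $m=K-1$ and $h_i=H(\theta_i)$, and assume $\eta\le1/m$. Then $h_2<\log2$. For $K=2$ this holds because $\eta<1$, and for $K\ge3$ because $K<2^m$. In particular, $\theta_2$ is not uniform on its support.

If $h_1=\log K$, then $\theta_1$ is uniform and $\Lambda^*_{\theta_1}(g)=h_1-g$. Both orderings follow from the strict decrease of $H_\beta(\theta_2)$ in $\beta$, by~\eqref{eq:om} and~\eqref{eq:rate}. This is the case covered by \cite[Corollaries 2 and 4]{rezaee}.

Let $h_1<\log K$, $v=v_K(h_1)$ and $w=w(h_2)$. Note that $w$ is binary. By Theorems~\ref{thm:moment} and~\ref{thm:success}, it suffices to prove $\mu(w)\le\mu(v)$. Among binary sources, $\mu$ increases with the entropy, which settles $K=2$.

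For $K\ge3$, let $a>1/K>2^{-m}$ be the largest entry of $v$, and consider $m$ independent characters from $b=(a^{1/m},1-a^{1/m})$. The most likely word has probability $a$, so $mH_\infty(b)=H_\infty(v)$. The next most likely are the $m$ equiprobable words with one rare letter, and they do not exhaust the remaining mass $1-a$. So every word but the first has probability below $(1-a)/m$, and
\[
mH(b)>a\log\frac1a+(1-a)\log\frac m{1-a}=h_1.
\]
This gives both $\mu(b)<\mu(v)$ and $h_2\le h_1/m<H(b)$. Therefore $\mu(w)<\mu(b)<\mu(v)$.

For the converse, fix $\eta\in(1/m,1)$. Let $\theta_1=\pi_{1,m}(x)$ with $x\to\infty$, and define $y$ by $H(b_y)=\eta H(\theta_1)$. By~\eqref{eq:one}, $H(\theta_1)\sim mxe^{-x}$ and $H(b_y)\sim ye^{-y}$. Hence $y=x-\log(\eta m)+o(1)$. Again by~\eqref{eq:one},
\[
\kappa(\theta_1)=x-1+o(1),\qquad\kappa(b_y)=y-1+o(1).
\]
So we may fix $x$ with $\kappa(b_y)<\kappa(\theta_1)$. To obtain full support, take $\theta_2\propto(1,e^{-y'},\delta,\dots,\delta)$ on $K$ letters. Since $H(b_y)$ is strictly decreasing in $y$, the intermediate value theorem provides, for small $\delta>0$, a value $y'$ with $H(\theta_2)=H(b_y)$ and $y'\to y$ as $\delta\to0$. By continuity, $\kappa(\theta_2)<\kappa(\theta_1)$ for small $\delta$, and Lemma~\ref{lem:dual}(iv) applies.
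\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:family}]
By Lemma~\ref{lem:dual}(iv), each of (ii) and (iii) forces $\kappa(\tau(\theta,\alpha))$ to be nondecreasing in $\alpha$. By~\eqref{eq:slope}, this is (i).

Assume (i), and use the notation of the proof of Theorem~\ref{thm:tilt}. The function $k$ is nonincreasing, analytic and not constant, so it is strictly decreasing. Therefore
\[
\frac{\sigma(Tu)}{\sigma(T)}=\exp\int_1^uk(Tt)\,\frac{dt}t
\]
is strictly decreasing in $T$ for $u>1$, and strictly increasing in $T$ for $u<1$. It follows that $J(T,R)$ is strictly decreasing in $T$ for every $R\ne1$. By~\eqref{eq:J}, $\Psi_{\tau(\theta,\alpha)}(\beta)$ is strictly increasing in $\alpha$ for every $\beta\ne1$. This proves (ii).

If the largest entry of $\theta$ were repeated, then $\kappa(\tau(\theta,\alpha))$ would tend to $0$ as $\alpha\to\infty$. This is impossible for a positive nondecreasing function. So the most likely letter is unique, and Lemma~\ref{lem:dual}(ii) proves (iii).
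\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:v}]
The sources $\pi_{1,K-1}(x)$, $x>0$, form one tilted family, and they all satisfy the SEC by~\eqref{eq:margin}. Apply Theorem~\ref{thm:family}.
\end{IEEEproof}

In the last two proofs, a source is given by weights $e^{-E_i}$ with $E_1=0$ and $E_i\ge0$. Put $Z_r=\sum_{i\ge2}E_i^re^{-E_i}$. For $r\ge1$, the $r$th moment of $E_X$ is $M_r=Z_r/(1+Z_0)$, and
\begin{equation}
H=\log(1+Z_0)+M_1,\qquad V=M_2-M_1^2,\qquad S=M_3-3M_1M_2+2M_1^3.
\label{eq:Z}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:counter}]
(i) The source is $\theta=\pi_{2,K-2}(\log2)$. By~\eqref{eq:two}, its tilts of order $\alpha\le1$ have $S/V<\log2<2$, so they satisfy the SEC. By~\eqref{eq:slope}, $k(u)\le\kappa(\theta)$ for $u\ge1$. This gives~\eqref{eq:Bint}, and hence~\eqref{eq:B}.

As $\alpha\to\infty$, the entropy of $\tau(\theta,\alpha)$ tends to $\log2$ and its varentropy tends to $0$. So $\kappa(\tau(\theta,\alpha_0))<\kappa(\theta)$ for some $\alpha_0>1$, and~\eqref{eq:A} fails. Both this strict inequality and the SEC persist in a neighborhood of $\theta$, and Lemma~\ref{lem:dual}(iv) applies.

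(ii) Let $q=(K-2)/e$, and fix $y>0$ so small that
\begin{equation}
\kappa(b_y)\log(2+q)<\frac q{2+q}.
\label{eq:ychoice}
\end{equation}
Let $\theta\propto(1,e^{-y},e^{-z},\dots,e^{-z})$ on $K$ letters, with $z>1$. Take $\beta=1/z$ in~\eqref{eq:B}, divide by $z$, and let $z\to\infty$. The left side tends to $q/(2+q)$ and the right side to $\kappa(b_y)\log(2+q)$. By~\eqref{eq:ychoice}, condition~\eqref{eq:B} fails for large $z$. Then $\frac{\partial J}{\partial T}(1,z)>0$, so~\eqref{eq:goal} fails at $R=z$ for all $T<1$ close to $1$.

It remains to check the SEC and~\eqref{eq:A}. For $\alpha\ge1$, \eqref{eq:two}--\eqref{eq:margin} give
\[
\Delta(b_{\alpha y})>H(b_{\alpha y})V(b_{\alpha y})\ge\tfrac18y^2e^{-2\alpha y}.
\]
By~\eqref{eq:Z}, $\Delta$ is a smooth function of $(Z_0,\dots,Z_3)$, and this vector lies in $[0,2K]^4$. Passing from $b_{\alpha y}$ to $\tau(\theta,\alpha)$ changes each $Z_r$ by at most $K(\alpha z)^3e^{-\alpha z}$. So there is a constant $C_K$ such that
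\[
\Delta(\tau(\theta,\alpha))\ge\tfrac18y^2e^{-2\alpha y}-C_K(\alpha z)^3e^{-\alpha z}\qquad\forall\alpha\ge1.
\]
For large $z$, the right side is positive for all $\alpha\ge1$. Thus $\theta$ satisfies the SEC, and~\eqref{eq:A} follows from~\eqref{eq:slope}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Fix $0<\gamma<\log c$, let $K\to\infty$, and set
\[
\lambda=\log(K-2),\quad a=\lambda^{3/2},\quad d=\lambda-2\log\lambda,\quad x=a+d,\quad y=x-\gamma,\quad\alpha=y/a.
\]
For large $K$ we have $\alpha>1$. On $K$ letters, define
\[
\theta_1\propto(1,e^{-a},e^{-x},\dots,e^{-x}),\qquad
\theta_2=\tau(\theta_1,\alpha)\propto(1,e^{-y},e^{-\alpha x},\dots,e^{-\alpha x}).
\]
Consider the total weight of the last $K-2$ letters divided by the weight of the second letter. For $\theta_1$, it is $(K-2)e^{-d}=\lambda^2$. For $\theta_2$, it is $\lambda^2e^{-(\alpha-1)d}$, which is eventually below $\lambda^{-2}$, since $(\alpha-1)d\sim\sqrt\lambda$.

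In both sources, every $E_i$ with $i\ge2$ is $(1+o(1))\lambda^{3/2}$. Put $\xi=x$ for $\theta_1$ and $\xi=y$ for $\theta_2$. Then $Z_r=Z_0\,\xi^r(1+O(\lambda^{-2}))$ for $r\le3$, and $Z_0\le Ke^{-a}=O(\lambda^{-2})$. By~\eqref{eq:Z},
\[
H=Z_0(1+\xi)(1+O(\lambda^{-2})),\quad V=Z_0\,\xi^2(1+O(\lambda^{-2})),\quad S=Z_0\,\xi^3(1+O(\lambda^{-2})).
\]
Since $\xi\lambda^{-2}\to0$, we get $\kappa=\xi-1+o(1)$ and $S/V=\xi+o(1)$. Hence $\Delta/(HV)=\kappa+2-S/V\to1$, and both sources satisfy the SEC for large $K$. Also $\kappa(\theta_1)-\kappa(\theta_2)\to\gamma>0$, so neither ordering holds, by Lemma~\ref{lem:dual}(iv). Finally,
\[
\eta\sim\frac{e^{-y}}{(K-2)e^{-x}}=\frac{e^\gamma}{K-2},
\]
so $\eta<c/(K-1)$ for large $K$.
\end{IEEEproof}

\end{document}
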